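# Exact ratio preservation beyond $k$-center: a dichotomy for norms of the radii

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study clusterings in which every cluster contains $m$ groups in an exact ratio $t_1:\ldots:t_m$, where outliers may be discarded to reach that ratio. Constant-factor approximations are known when the largest radius is minimized. We show that, unless $\mathrm P=\mathrm{NP}$, the $\ell_p$-norm of the radii can be approximated within a constant if and only if $p\in\{1,\infty\}$.

For the sum of radii we give a combinatorial $24$-approximation for any number of groups, any ratio and any outlier budget. It violates no constraint. For $1<p<\infty$, the problem is as hard as Set Cover already for the ratio $1:1$, and for $p>2$ it is as hard as Label Cover. Finally, we ask how many additional outliers remove this barrier. Discarding $n^{1-\varepsilon}$ points does not help, whereas discarding $\varepsilon n$ points restores a constant factor against the best clustering without outliers.

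## 1 Introduction

In the fair clustering model of Chierichetti, Kumar, Lattanzi and Vassilvitskii [14], every point has a color, and each cluster must contain the colors in prescribed proportions. Exact proportions are fragile: if the sizes of the color classes are coprime, the whole input is the only cluster that reproduces them. Arutyunova, Fast, Hennes, Krollmann, Schmidt and Schmidt [3] propose to fix a target ratio and to discard the surplus points as outliers. For $k$-center, they obtain a $4$-approximation for ratios $1:t_2:\ldots:t_m$ and a $14$-approximation for general ratios. For a freely chosen outlier budget, they obtain an $11$-approximation for the ratio $1:1$.

The model makes sense for every objective, which raises the question of how far such guarantees reach. The $k$-center cost is the $\ell_\infty$-norm of the vector of cluster radii. Without fairness, every $\ell_p$-norm of this vector can be approximated within a constant [6, 13]. This includes the sum of radii and the sum of squared radii.

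With exact ratios, only the two extreme norms remain tractable. A small example shows why. Put one red and one blue point on each of $L+1$ equally spaced sites of a segment of length $\Lambda$. Add a red point at the left end and a blue point at the right end. Pairing each red point with a blue point one step to its right gives $L$ clusters of radius $\Lambda/L$, of total cost $\Lambda L^{1/p-1}$. For $p=1$ this is no better than one large cluster. For $p>1$ the cost tends to zero, so the segment acts as a wire that transports imbalance almost for free. Wires can be assembled into networks, and for $p<\infty$ the objective counts the junctions in use. Clustering then turns into network design.

Table 1 lists our results.

| Objective | Setting | Result |
|---|---|---|
| $p=1$ | any ratio, any outlier budget | $24$-approximation (Theorem 2.3) |
| $1<p<\infty$ | $1:1$ | $\Omega((\log n)^{1/p})$-hard (Theorem 3.3) |
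| $2<p<\infty$, and top-$\ell$ | $1:1$ | $2^{\log^{1-\varepsilon}n}$-hard (Theorem 3.4) |
| $1<p<\infty$ | $n^{1-\varepsilon}$ additional outliers | hardness persists (Theorem 4.1) |
| $1<p<\infty$ | any ratio, $z=0$, $\varepsilon n$ additional outliers | $O(\varepsilon^{-3})$-approximation (Theorem 4.1) |
| $p=\infty$ | any ratio, one-sided outliers | $14$-approximation [3] |

*Table 1. Approximability of exact ratio preservation for norms of the radii.*

### 1.1 Related work

**Sum of radii.** Charikar and Panigrahy [13] gave a primal-dual constant-factor approximation. Buchem et al. [9] handle outliers and generalized lower bounds, and the unconstrained problem with outliers now has an approximation scheme [26]. Norms of the radii are also studied in [18, 20]. The fairness constraints in [18] concern the centers and not the composition of the clusters.

**Fair sum of radii.** Carta et al. [10] treat mergeable constraints, which include exact ratios, in time exponential in $k$; see [5, 17] for later work. In polynomial time, Bagheri Nezhad, Bandyapadhyay and Chen [4] obtain the factor $144$ for two colors with an integer balance parameter, and $180$ for the ratio $1:\ldots:1$. Neither result allows outliers. A fairlet-based algorithm also appears in [27]. We know of no earlier polynomial-time constant factor for arbitrary ratios with outliers, and of no earlier superconstant lower bound for $1:1$-fairness under a norm of the radii.

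**Borrowed ideas.** Moat growing is due to Agrawal, Klein and Ravi [1] and Goemans and Williamson [19]. We use balls in place of edges, as in [13]. Choosing steps by their ratio of gain to cost follows Klein and Ravi [22], and enlarging each greedy choice follows Charikar et al. [12]. The threshold formula for a sum of $k$ largest values appears in [24]. Our lower bounds simulate the Set Cover reduction for node-weighted Steiner tree (see [22]) and Label Cover reductions for network design [11, 23].

### 1.2 Definitions

Let $(P,d)$ be a metric space with $n$ points and color classes $H_1,\ldots,H_m$. Distinct points may have distance zero. Let $t_1,\ldots,t_m$ be positive integers with greatest common divisor one, and let $T=\sum_i t_i$. A set $C$ is *fair* if $|C\cap H_i|=t_i|C|/T$ for all $i$. A *fairlet* is a fair set of size $T$.

**Definition 1.1.** A *fair $k$-clustering with $z$ outliers* consists of at most $k$ disjoint nonempty fair sets $C_j$ of total size at least $n-z$, together with centers $c_j\in P$. The radius of $C_j$ is $r_j=\max_{v\in C_j}d(c_j,v)$. The clustering is *center-aware* if $c_j\in C_j$ for all $j$.

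The cost is a norm of $(r_j)_j$, and $\mathrm{OPT}$ is the smallest cost. Finite exponents $p$ are fixed rational numbers. The *top-$\ell$ norm* is the sum of the $\ell$ largest radii, with $\ell$ part of the input. Our algorithms return center-aware solutions and compete with optima that need not be center-aware. Our lower bounds hold under either convention.

The *one-sided case* of [3] is the choice $z=n-T|H_1|/t_1$, which forces all of the minority color $H_1$ to be clustered.

Let $\mathrm{val}(X)$ be the size of a largest fair subset of $X$, so that
$$\mathrm{val}(X)=T\cdot\min_i\lfloor |X\cap H_i|/t_i\rfloor .$$
Call $g:2^P\to\mathbb Z_{\ge0}$ *superadditive* if $g(X\cup Y)\ge g(X)+g(Y)$ for disjoint $X,Y$. Such a function is monotone. The function $\mathrm{val}$ is superadditive because fairness is *mergeable*: a disjoint union of fair sets is fair.

For a partition $\mathcal K$ of $P$, we write $g(\mathcal K)=\sum_{K\in\mathcal K}g(K)$ and $\mathrm{diam}(\mathcal K)=\sum_{K\in\mathcal K}\mathrm{diam}(K)$. Coarsening a partition never decreases $g$.

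A *ball* $B$ has a center $c\in P$ and a radius $r(B)\in\{d(c,v):v\in P\}$. It *crosses* a set $S$ if it meets $S$ and is not contained in $S$. For a family $\mathcal O$ of balls, $\pi(\mathcal O)$ is the finest partition of $P$ in which every ball of $\mathcal O$ lies inside one block.

## 2 The algorithm for the sum of radii

We do not compute fairlets or choose the outliers in advance. Instead, we look for a partition of $P$ of small total diameter whose $k$ best blocks have total value at least $n-z$. The outliers are selected at the very end. All proofs for this section are in Appendix A.

### 2.1 Growing components

A *state* assigns weights $y_S\ge0$ to subsets of $P$. Initially all weights are zero. The *slack* of a ball $B$ is
$$r(B)-\sum_{S:\ B\text{ crosses }S}y_S,$$
and $B$ is *tight* if its slack is zero. The *components* of the state are the blocks of $\mathcal K=\pi(\{\text{tight balls}\})$.

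The operation $\mathrm{Grow}(v,w)$ runs for $w$ units of time. At every moment, it raises the weight of the current component of $v$ at unit rate. When a crossing ball becomes tight, this component merges with all components that the ball meets. A tight ball crosses no component, so slacks stay nonnegative. We write $K(v,w)$ for the component of $v$ after the operation.

**Lemma 2.1.** *Every state reached by such operations satisfies $\mathrm{diam}(\mathcal K)\le4\sum_S y_S$.*

### 2.2 Meeting a quota

We first ignore $k$. Let $g$ be superadditive and let $q\le g(P)$ be a quota. In a given state, the *deficit* is $\Delta=q-g(\mathcal K)$. For a union $X$ of components, let
$$\mathrm{gain}(X)=g(X)-\sum_{K\in\mathcal K,\,K\subseteq X}g(K).$$
By superadditivity, the gain is nonnegative and monotone in $X$.

A *move* is a pair $(v,w)$ such that, when we grow from $v$, its component changes at time $w>0$. The gain of the move is $\mathrm{gain}(K(v,w))$. A move is *closing* if its gain is at least $\Delta$.

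**Algorithm 1: meet-quota$(g,q)$**

1. Set $y\gets0$.
2. While $\Delta>0$:
   - (a) Take a closing move $(v,w)$ with smallest $w$. Record the partition that $\mathrm{Grow}(v,w)$ would produce, without changing the state.
   - (b) If no non-closing move has positive gain, go to Step 4.
   - (c) Take a non-closing move $(v,w)$ that maximizes its gain divided by $w$, and execute $\mathrm{Grow}(v,2w)$.
3. Record the current partition.
4. Return a recorded partition of smallest total diameter.

**Theorem 2.2.** *Given an oracle for $g$, Algorithm 1 runs in polynomial time and returns a partition $\mathcal K$ with $g(\mathcal K)\ge q$. For every family $\mathcal O$ of balls with $g(\pi(\mathcal O))\ge q$, it satisfies $\mathrm{diam}(\mathcal K)\le12\sum_{B\in\mathcal O}r(B)$.*

Doubling the growth time handles the outliers. If a ball of $\mathcal O$ crosses the component at every moment of the second half, then the radii of $\mathcal O$ pay for the step. Otherwise, the step is paid for by the balls of $\mathcal O$ that it swallows and by value that $\mathcal O$ does not collect. This second kind of value cannot accumulate far before the quota is met.

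### 2.3 Restricting the number of clusters

For an integer $f\ge0$, let $g_f(X)=\max\{\mathrm{val}(X)-f,0\}$. We need one partition that meets the quota $n-z-fk$ for every $g_f$ at once. Two values of $f$ turn out to suffice.

**Algorithm 2: fair-sum-of-radii-with-outliers**

1. If $\mathrm{val}(P)<n-z$, report infeasibility.
2. For $f=0,\ldots,n$, let $\mathcal K_f$ be the output of meet-quota$(g_f,\,n-z-fk)$.
3. Let $f^*$ be the smallest $f$ such that at most $k$ blocks of $\mathcal K_f$ have value greater than $f$.
4. Let $\mathcal K$ be the finest common coarsening of $\mathcal K_{f^*}$ and $\mathcal K_{f^*-1}$. If $f^*=0$, let $\mathcal K=\mathcal K_0$.
5. From each of the at most $k$ most valuable blocks of $\mathcal K$, output a largest fair subset, if nonempty, with any of its points as center.

**Theorem 2.3.** *For every number of colors, every ratio and every outlier budget $z$, Algorithm 2 computes in polynomial time a center-aware fair $k$-clustering with $z$ outliers whose sum of radii is at most $24\,\mathrm{OPT}$. The same holds for every mergeable constraint for which a largest feasible subset of a given set can be found in polynomial time.*

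The second statement covers the interval model of [7, 8] without additive violation. There, color $i$ must have a share in $[\alpha_i,\beta_i]$. For each candidate size $s$, one checks whether there are integers $s_i$ that sum to $s$ and satisfy $\alpha_is\le s_i\le\min\{\beta_is,|X\cap H_i|\}$.

## 3 Lower bounds for the intermediate norms

All instances in this section have ratio $1:1$, $z=0$ and $k=n$. Additional clusters therefore do not help. The proofs are in Appendix B.

### 3.1 Networks

A *network* consists of *hubs* and *channels*. Each channel is attached to some hubs, and it has an integer *thickness* $\mu\ge1$ and an integer *charge* $b$. The charges sum to zero. We fix an integer $\Lambda\ge10$ and a multiple $L$ of $3$, and we put $\tau=\Lambda/L$.

The network defines a weighted graph, whose vertices we call *sites*. Each hub is a site. Each channel has a *root* site and one *arm* for every hub to which it is attached. An arm is a path of $L$ *links* of length $\tau$ that starts at the root. Its last site is joined to the hub by an edge of length $1$.

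Each hub carries one red and one blue point. Each site of a channel carries $\mu$ points of each color. The root carries $|b|$ further points, red if $b>0$ and blue if $b<0$. The distance between two points is the graph distance of their sites, truncated at $\Lambda$.

Zero distances are not essential. Adding $n^{-2}$ to the distance of any two distinct points changes every cost by at most $1/n$.

A *routing* is a family of simple paths with the following properties. Every path leads from a root of positive charge to a root of negative charge. A root of charge $b$ is an endpoint of exactly $|b|$ paths. A site in a channel of thickness $\mu$ is an inner vertex of at most $\mu$ paths.

**Lemma 3.1.** *Every routing yields a center-aware fair clustering with one cluster of radius $1$ for each hub it uses, one cluster of radius $\tau$ for each link it uses, and otherwise only clusters of radius zero.*

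Conversely, consider a fair clustering of all points with radii at most $\Lambda/10$. Pair the red and blue points inside each cluster. For each pair, send one unit of flow from the red to the blue point along a shortest path. The net outflow of a root is its charge, and flow is conserved at all other sites. In particular, the net flow is constant along each arm. We call a hub *open* if it lies on one of these paths of positive length.

**Lemma 3.2.** *In this situation, the following hold.*

1. *There are at least as many clusters of radius at least $1/2$ as there are open hubs.*
2. *Every arm of thickness one with net flow $x\ne0$ can be assigned a family of clusters whose radii are each at least $|x|\tau/2$ and sum to at least $\Lambda/6$. Different arms receive disjoint families.*

### 3.2 Hardness results

For a monotone symmetric norm on finitely supported sequences, let $\varphi(s)$ be the norm of a vector of $s$ ones, normalized so that $\varphi(1)=1$. The function $\varphi$ is bounded exactly when the norm is within a constant factor of $\ell_\infty$.

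**Theorem 3.3.**

1. *For every $1<p<\infty$ there is a $c>0$ such that $1:1$-fair clustering under the $\ell_p$-norm of the radii is NP-hard to approximate within $c(\log n)^{1/p}$.*
2. *Consider any monotone symmetric norm for which $\varphi$ is computable, unbounded and in $O(s^{1-a})$ for some $a>0$. Unless $\mathrm{FPT}=\mathrm W[1]$, it admits no polynomial-time constant-factor approximation.*

By the second part, the constant factor for $k$-center is lost as soon as $\varphi$ grows at all, however slowly.

By Lemma 3.2, sending $x$ units through a thin arm contributes at least a multiple of $|x|^{p-1}$ to $\sum_j r_j^p$. For $p>2$ this is superlinear. Arms then behave like edges with capacities, and the problem becomes much harder.

**Theorem 3.4.** *Let $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$, $1:1$-fair clustering has no polynomial-time $2^{\log^{1-\varepsilon}n}$-approximation under the $\ell_p$-norm of the radii for any $2<p<\infty$, nor under the top-$\ell$ norm.*

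Theorems 2.3 and 3.3, together with the $14$-approximation of [3] for $k$-center, give the dichotomy.

**Corollary 3.5.** *Assume $\mathrm P\ne\mathrm{NP}$. Fair clustering with one-sided outliers under the $\ell_p$-norm of the radii has a polynomial-time constant-factor approximation if and only if $p\in\{1,\infty\}$.*

## 4 Additional outliers and further considerations

In [3], outliers make a ratio attainable. They have a second use: even when the input already has the target ratio, they make the problem approximable. The proof of the following theorem is in Appendix C.

**Theorem 4.1.** *Let $1<p<\infty$ and $0<\varepsilon<1$. Let $P$ be fair, and let $\mathrm{OPT}$ be the optimal $\ell_p$-cost without outliers.*

1. *For every ratio, a center-aware fair $k$-clustering with $\varepsilon n$ outliers and cost $O(\varepsilon^{-3})\,\mathrm{OPT}$ can be computed in expected polynomial time.*
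2. *The lower bounds for $\ell_p$ in Theorems 3.3(1) and 3.4 also hold for algorithms that may discard $n^{1-\varepsilon}$ points. The constant $c$ then depends on $\varepsilon$.*

We have not optimized the constants. For $1<p\le2$, we do not know whether a polylogarithmic factor is possible without additional outliers. Our results concern radii only, and they do not settle $k$-median or $k$-means in this model.

## A Analysis of the algorithm for the sum of radii

### A.1 The diameter bound

**Proof of Lemma 2.1.** Let $\mathcal L$ be the family of all sets that have been components at some time. It is laminar and contains the support of $y$. We prove the following claim by induction over $\mathcal L$.

*Let $S\in\mathcal L$, and let $A,A'\subseteq P$ both meet $S$. Then there are tight balls $B_1,\ldots,B_h\subseteq S$ such that consecutive members of $A,B_1,\ldots,B_h,A'$ intersect, and every $S'\in\mathcal L$ with $S'\subseteq S$ satisfies*
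$$[A\text{ meets }S']+[A'\text{ meets }S']+|\{j:B_j\text{ crosses }S'\}|\le2. \tag{1}$$

An initial component is itself a tight ball of radius zero, and this ball suffices.

Any other $S$ is partitioned by its children in $\mathcal L$ and is connected by tight balls contained in $S$. Take a shortest sequence $X_0=A,X_1,\ldots,X_s,X_{s+1}=A'$ whose inner members are tight balls in $S$ and in which $X_i$ and $X_{i+1}$ meet a common child $S_i$ for every $i$. By minimality, no child meets two non-consecutive members. So every child meets at most two members, and the children $S_i$ are distinct. Between $X_i$ and $X_{i+1}$, insert the balls that the induction hypothesis gives for $(S_i,X_i,X_{i+1})$.

It remains to check (1).

- For $S'=S$, no ball of the sequence crosses $S'$.
- For $S'\subseteq S_i$, only $X_i$, $X_{i+1}$ and the balls inserted between them can meet $S'$. The induction hypothesis applies.
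- A subset of any other child meets at most two members of the whole sequence.

This proves the claim. Apply it to a current component $K$ with $A=\{u\}$ and $A'=\{v\}$. The balls are tight and cross only members of $\mathcal L$ inside $K$. Hence
$$d(u,v)\le2\sum_j r(B_j)=2\sum_j\ \sum_{S':\,B_j\text{ crosses }S'}y_{S'}\le4\sum_{S'\subseteq K}y_{S'}.$$
Summing over the components proves the lemma. ∎

### A.2 The quota

Fix a family $\mathcal O$ with $g(\pi(\mathcal O))\ge q$, and let $R$ be the sum of its radii. In a given state, we use the following notation.

- A ball of $\mathcal O$ is *alive* if it is not contained in one component.
- $\Psi(X)$ is the total slack of the alive balls inside $X$, and $\Psi=\Psi(P)$.
- $\mathcal J$ is the finest common coarsening of $\mathcal K$ and $\pi(\mathcal O)$.
- The *surplus* is $\sigma=g(\mathcal J)-q$.

We have $0\le\Psi\le R$ and $\sigma\ge0$. During growth, $\Psi$ never increases and $\sigma$ never decreases.

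**Lemma A.1.** *If $J\in\mathcal J$ is not a component, there is a move $(v,w)$ with $w\le\Psi(J)$ and gain at least $\mathrm{gain}(J)$.*

**Proof.** Grow from any $v\in J$. As long as the component $K$ of $v$ does not contain $J$, some ball of $\mathcal O$ inside $J$ crosses $K$. Otherwise $J$ could be split into $J\cap K$ and $J\setminus K$, contrary to the definition of $\mathcal J$. This ball was alive at the start, and its slack is positive and falls at unit rate. So $K\supseteq J$ holds by time $\Psi(J)$. Take the first such time as $w$, and use the monotonicity of the gain. ∎

Call an iteration *early* if no closing move has $w\le R$. In an early iteration, the moves from Lemma A.1 are non-closing. Moreover,
$$\sum_{J\in\mathcal J}\mathrm{gain}(J)=g(\mathcal J)-g(\mathcal K)=\Delta+\sigma>0,$$
so Step 2(c) is executed. Let $\lambda>0$ be the ratio of gain to $w$ for the chosen move. By Lemma A.1,
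$$\mathrm{gain}(J)\le\lambda\Psi(J)\quad\text{for all }J\in\mathcal J,\qquad\text{and hence}\qquad\Delta+\sigma\le\lambda\Psi. \tag{2}$$

**Lemma A.2.** *Let an early iteration choose the move $(v,w)$, and let $\Psi',\sigma'$ be the values after it. Then*
$$w\le(\Psi-\Psi')+(\sigma'-\sigma)/\lambda .$$

**Proof.** Both summands are nonnegative. If some ball of $\mathcal O$ crosses $K(v,s)$ for every $s\in[w,2w]$, then $\Psi$ falls at rate at least one during this interval, and we are done.

Otherwise, there is an $s\in[w,2w]$ such that no ball of $\mathcal O$ crosses $X=K(v,s)$. Then $X$ is a union of blocks of $\mathcal J$. After the iteration, no ball inside $X$ is alive, so $\Psi-\Psi'\ge\Psi(X)$. The blocks inside $X$ have also been merged. Therefore
$$\sigma'-\sigma\ \ge\ g(X)-\sum_{J\subseteq X}g(J)\ =\ \mathrm{gain}(X)-\sum_{J\subseteq X}\mathrm{gain}(J)\ \ge\ \lambda w-\lambda\Psi(X).$$
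The last step uses $X\supseteq K(v,w)$ and (2). Combining the two bounds proves the lemma. ∎

**Proof of Theorem 2.2.** A closing move always exists, since growth eventually reaches $P$. Every execution of Step 2(c) merges components, so there are at most $n$ iterations. A state has at most $n^2$ moves, which are found by simulating the growth. After scaling the distances to integers, all event times are integers of polynomial length. So the running time is polynomial. Every recorded partition meets the quota.

Let $1,\ldots,h$ be the longest initial run of early iterations. We index all quantities by their iteration and take them at its start. We claim that $\sum_{i\le h}w_i\le R$. Assume $h\ge1$, and let $j\le h$ minimize $\lambda_j$. Lemma A.2 and (2) give
$$\sum_{i<j}w_i\ \le\ R-\Psi_j+\sigma_j/\lambda_j\ \le\ R-\Delta_j/\lambda_j .$$
Iteration $i$ reduces the deficit by at least $\lambda_iw_i$, and the move chosen in iteration $h$ is non-closing. Hence
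$$\lambda_j\sum_{i=j}^hw_i\ \le\ \sum_{i=j}^h\lambda_iw_i\ <\ \Delta_j .$$
The two bounds together prove the claim.

After iteration $h$, the total weight is at most $2R$. Either the quota is met and this state is recorded, or the next iteration is not early and records a state of total weight at most $3R$. By Lemma 2.1, the recorded partition has total diameter at most $12R$. ∎

### A.3 The number of clusters

**Proof of Theorem 2.3.** Put $N=n-z$. Each $g_f$ is superadditive. If $g_f(X)$ and $g_f(Y)$ are both positive, this follows from the superadditivity of $\mathrm{val}$ and from $f\ge0$. Otherwise it follows from monotonicity.

Let $\mathcal O$ consist of the balls of an optimal solution. Its clusters lie in at most $k$ blocks of $\pi(\mathcal O)$, and these blocks have total value at least $N$. So $g_f(P)\ge g_f(\pi(\mathcal O))\ge N-fk$, and Theorem 2.2 gives $\mathrm{diam}(\mathcal K_f)\le12\,\mathrm{OPT}$ for every $f$.

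Two points in one block of $\mathcal K$ are joined by a chain of distinct, consecutively intersecting blocks of the two partitions from Step 4. Hence $\mathrm{diam}(\mathcal K)\le24\,\mathrm{OPT}$. This bounds the sum of radii of the output.

It remains to count the clustered points. For a partition $\mathcal P$, let $\Phi_{\mathcal P}(f)=fk+g_f(\mathcal P)$. The difference
$$\Phi_{\mathcal P}(f+1)-\Phi_{\mathcal P}(f)=k-|\{X\in\mathcal P:\mathrm{val}(X)>f\}|$$
is nondecreasing in $f$, and we know that $\Phi_{\mathcal K_f}(f)\ge N$.

For $\mathcal K_{f^*}$, the difference at $f^*$ is nonnegative. So $\Phi_{\mathcal K_{f^*}}(f)\ge N$ for all $f\ge f^*$. If $f^*>0$, the difference for $\mathcal K_{f^*-1}$ at $f^*-1$ is negative. So $\Phi_{\mathcal K_{f^*-1}}(f)\ge N$ for all $f\le f^*-1$. Since $\mathcal K$ coarsens both partitions, $\Phi_{\mathcal K}(f)\ge N$ for every $f\in\{0,\ldots,n\}$.

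Now let $f$ be the $k$-th largest value of a block of $\mathcal K$, or $0$ if there are fewer than $k$ blocks. Then $\Phi_{\mathcal K}(f)$ is exactly the number of points in the output.

We have used only that $\mathrm{val}$ is superadditive and that largest feasible subsets can be computed. This proves the statement on mergeable constraints as well. ∎

## B Analysis of the lower bounds

### B.1 Networks

**Proof of Lemma 3.1.** Delete the hubs from each path. For any two consecutive remaining sites, pair an unused red point of the first with an unused blue point of the second. The definition of a routing guarantees that enough points exist, and that the remaining points at each site are balanced.

All pairs across one link form a cluster, centered at any of its points. All pairs across one hub form a cluster together with the two points of that hub, centered at the hub. The remaining points of each site form a cluster of radius zero. ∎

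**Proof of Lemma 3.2.** All flow paths have length at most $\Lambda/5$. Two sites on paths of the same cluster have graph distance at most $3\Lambda/5$.

(1) A path that opens a hub contains an edge of length $1$, so its cluster has radius at least $1/2$. Distinct hubs have graph distance more than $2\Lambda$. Hence one cluster opens at most one hub.

(2) Consider a link in the middle third of the arm. A path through it stays inside the arm and avoids the root. At least $|x|$ paths traverse the link in the same direction. They start at distinct sites, because each of these sites carries one red point. So one of them has length at least $|x|\tau$. Assign its cluster to the arm, and do this for every link in the middle third.

Each assigned cluster has radius at least $|x|\tau/2$. The middle links traversed by the paths of one cluster have total length at most its diameter. So the assigned diameters sum to at least $\Lambda/3$. Finally, the middle thirds of different arms have graph distance at least $2\Lambda/3>3\Lambda/5$, so the families are disjoint. ∎

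### B.2 Set Cover

We use two known results. Set Cover instances of size $N$ are NP-hard to approximate within $c_0\log N$ for some $c_0>0$ [15]. Unless $\mathrm{FPT}=\mathrm W[1]$, there is no computable function $F$ such that a polynomial-time algorithm always finds a cover of size at most $F(s^*)$, where $s^*$ is the optimum [21].

**Proof of Theorem 3.3.** Assume $\varphi(s)\le c_1s^{1-a}$, which includes the $\ell_p$-norms. Take a Set Cover instance with $u$ elements and optimum $s^*\le u$. We build the following network, in which all channels have thickness $u$.

- Every set is a hub.
- Every element has a channel of charge $1$, attached to the sets that contain it.
- One further channel of charge $-u$ is attached to all hubs.

Let $A$ be the number of arms. Put $\Lambda=20u^2$, and choose $L\ge(c_1\Lambda A)^{1/a}$ of polynomial size. Then $\tau\varphi(AL)\le1$.

Route each element through a set of an optimal cover. By Lemma 3.1,
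$$\mathrm{OPT}\le\varphi(s^*)+\tau\varphi(AL)\le2\varphi(s^*).$$

Suppose we have a $\gamma$-approximation with $\gamma\le u$. Its radii are at most $2\gamma u\le\Lambda/10$. One unit of flow leaves the channel of every element, so the open hubs form a cover. By Lemma 3.2(1), its size $h$ satisfies $\varphi(h)/2\le\gamma\,\mathrm{OPT}$. Therefore
$$\varphi(h)\le4\gamma\,\varphi(s^*). \tag{3}$$
If $\gamma>u$, any cover with at most $u$ sets satisfies (3).

For $\ell_p$, inequality (3) reads $h\le(4\gamma)^ps^*$. Since $n$ is polynomial in $N$, the first part follows. If $\gamma$ is constant and $\varphi$ is computable and unbounded, then (3) bounds $h$ by a computable function of $s^*$. This proves the second part. ∎

### B.3 Label Cover

A Label Cover instance consists of a bipartite graph $(U\cup V,E)$, an alphabet $\Sigma$ and maps $\pi_e:\Sigma\to\Sigma$. A labeling $(a_w)_w$ satisfies the edge $e=(u,v)$ if $\pi_e(a_u)=a_v$.

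We use the following consequence of [2, 16, 25]. Let $\varepsilon'>0$, let $N$ be the instance size including the alphabet, and let $\delta=2^{-\log^{1-\varepsilon'}N}$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$, no polynomial-time algorithm distinguishes satisfiable biregular instances from biregular instances in which every labeling satisfies at most a $\delta$-fraction of the edges. We call the latter *no-instances*.

We may assume that $|U|=|V|=s$ and that the graph is $D$-regular. To achieve this, replace each $u$ by $|V|$ copies, each $v$ by $|U|$ copies, and each edge by a complete bipartite graph with the same map. Choosing a random copy of every vertex shows that the optimal fraction does not change.

We build a network with $\Lambda=10\lceil s/\delta\rceil$.

- There is a hub $(w,a)$ for every $w\in U\cup V$ and $a\in\Sigma$.
- Every vertex $w$ has a channel of thickness $D$, attached to all hubs $(w,a)$. Its charge is $D$ for $w\in U$ and $-D$ for $w\in V$.
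- For every edge $e=(u,v)$ and label $a$, there is an *edge channel* $(e,a)$ of thickness $1$ and charge $0$. It is attached to $(u,a)$ and $(v,\pi_e(a))$.

Given a satisfying labeling, we route one path for each edge $e=(u,v)$. It leads from the root of $u$ through the hub $(u,a_u)$, the channel $(e,a_u)$ and the hub $(v,a_v)$ to the root of $v$. This routing uses $2s$ hubs and at most $4sD$ arms.

For a clustering as in Lemma 3.2, let $x_{e,a}$ be the net flow through the edge channel $(e,a)$. It is zero unless both of its hubs are open.

**Lemma B.1.** *Consider a no-instance and a clustering with radii at most $\Lambda/10$ that opens at most $\beta s$ hubs, where $\beta\ge1$. Then there is a set $W$ of edge channels with*
$$|W|\le4\beta^2\sqrt\delta\,sD\qquad\text{and}\qquad\sum_{(e,a)\in W}|x_{e,a}|\ge sD/2 .$$

**Proof.** Let $\Sigma_w$ be the set of labels $a$ for which $(w,a)$ is open. The set $U_0=\{u\in U:|\Sigma_u|\le2\beta\}$ has at least $s/2$ elements. Let $W$ consist of the channels $(e,a)$ with $e=(u,v)$, $u\in U_0$, $a\in\Sigma_u$ and $\pi_e(a)\in\Sigma_v$.

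The channel of a vertex $u\in U_0$, together with its hubs, has net outflow $D$. Only channels in $W$ can carry it away. This gives the second inequality.

At most $\beta\sqrt\delta\,s$ vertices $v\in V$ have $|\Sigma_v|>\delta^{-1/2}$. They account for at most $2\beta^2\sqrt\delta\,sD$ channels of $W$. Let $W'$ be the remaining channels of $W$. Give every vertex $w$ an independent uniform label from $\Sigma_w$, or any label if $\Sigma_w$ is empty. For $(e,a)\in W'$, the endpoints of $e$ receive the labels $a$ and $\pi_e(a)$ with probability at least $\sqrt\delta/(2\beta)$. For a fixed edge, these events are disjoint, and each of them satisfies the edge. Hence $|W'|\sqrt\delta/(2\beta)\le\delta sD$, that is, $|W'|\le2\beta\sqrt\delta\,sD$. The first inequality follows. ∎

**Proof of Theorem 3.4.** *The $\ell_p$-norm.* Let $\omega=L\tau^p=\Lambda\tau^{p-1}$. Choose $L$ as the smallest multiple of $3$ with $\omega\le1/D$. Then $L$ is polynomial in $N$, and $\omega\ge2^{1-p}/D$. In the satisfiable case, Lemma 3.1 gives
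$$\mathrm{OPT}^p\le2s+4sD\omega\le6s .$$

Now suppose that a no-instance has a clustering with $\sum_jr_j^p\le\alpha s$, where $1\le\alpha\le1/\delta$. Its radii are at most $\Lambda/10$. By Lemma 3.2(1), Lemma B.1 applies with $\beta=2^p\alpha$. Lemma 3.2(2) and convexity give
$$\alpha s\ \ge\ \frac{\Lambda}{6}\sum_{(e,a)\in W}\Big(\frac{|x_{e,a}|\tau}{2}\Big)^{p-1}\ \ge\ \frac{\omega}{6\cdot2^{p-1}}\cdot\frac{(sD/2)^{p-1}}{|W|^{p-2}}\ =\ \Omega\!\left(\frac{s}{(\alpha^2\sqrt\delta)^{p-2}}\right).$$
So $\alpha^{2p-3}=\Omega(\delta^{-(p-2)/2})$. Since $p>2$, the optima of the two cases differ by a factor $\delta^{-\Omega(1)}$.

*The top-$\ell$ norm.* Put $M=3\lceil1/\delta\rceil$, $L=\Lambda M$ and $\ell=sM$, so that $\tau=1/M$. In the satisfiable case, $\mathrm{OPT}\le2s+\ell\tau=3s$.

Suppose that a no-instance has a clustering of cost at most $\alpha s$, where $1\le\alpha\le1/\delta$. Again, its radii are at most $\Lambda/10$. Since $\ell/2>\alpha s$, at most $2\alpha s$ clusters have radius at least $1/2$. So Lemma B.1 applies with $\beta=2\alpha$.

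Fewer than $\ell$ clusters have radius greater than $\alpha\tau$. Their radii therefore sum to at most $\alpha s<\Lambda/6$. By Lemma 3.2(2), every edge channel has $|x_{e,a}|\le2\alpha$. Thus $sD/2\le2\alpha\cdot16\alpha^2\sqrt\delta\,sD$, which gives $\alpha\ge\delta^{-1/6}/4$.

In both cases, $n$ is polynomial in $N$ and the gap is $2^{\Omega(\log^{1-\varepsilon'}n)}$. Choosing $\varepsilon'<\varepsilon$ completes the proof. ∎

## C Algorithm and analysis for additional outliers

### C.1 Cells

Put $M=\lceil4/\varepsilon\rceil$ and $\kappa=8M+1$. Let $\rho(v)$ be the smallest radius at which the ball around $v$ contains at least $MT$ points, with $\rho(v)=\infty$ if $n<MT$. We have $\rho(u)\le\rho(v)+d(u,v)$.

A ball with center $c$ and radius $r$ that contains a fairlet is called *light* if $\kappa r<\rho(c)$, and *heavy* otherwise. A *cell* is the union of a connected component of the intersection graph of the light balls. Cells are pairwise disjoint.

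**Lemma C.1.** *If $v$ lies in a cell $Z$, then $d(u,v)<\rho(v)$ for all $u\in Z$. In particular, $|Z|<MT$.*

**Proof.** We may assume that $\rho=\rho(v)$ is finite. It is positive because $v$ lies in a light ball. The set $X=\{u:d(u,v)<\rho\}$ has fewer than $MT$ points.

Suppose that $Z\not\subseteq X$. Take a shortest chain $B_1,\ldots,B_h$ of consecutively intersecting light balls from $v$ to a point outside $X$. The first $h-1$ balls lie in $X$. Those with odd index are pairwise disjoint and contain at least $T$ points each. So $h<2M$.

Every ball of the chain meets $X$. Its center $c$ and radius $r$ therefore satisfy $\kappa r<\rho(c)\le2\rho+r$, which gives $r<\rho/(4M)$. The chain thus stays at distance less than $2h\rho/(4M)<\rho$ from $v$, a contradiction. ∎

Let $\theta$ be the radius of a light ball in a cell $Z$. The *$\theta$-pieces* of $Z$ are the unions of the connected components formed by its light balls of radius at most $\theta$. As in the proof above, a shortest chain between two points of a piece has fewer than $2M$ balls. So every $\theta$-piece has diameter at most $4M\theta$, and there are fewer than $M$ of them. Let $\mathrm{val}(Z,\theta)$ be their total value. It is nondecreasing in $\theta$.

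### C.2 The algorithm

**Proof of Theorem 4.1(1).** An *item* $I$ is either a heavy ball, with $r_I$ its radius, or a pair $(Z,\theta)$ as above, with point set $Z$ and $r_I=\theta$. We solve the following linear program, in which $a_{vI}$ exists only for $v\in I$ and all variables are nonnegative:

$$
\begin{aligned}
\min\ \sum_I r_I^{\,p}x_I\quad\text{subject to}\quad
&\sum_Ia_{vI}=1, && a_{vI}\le x_I,\qquad \sum_{v\in H_i}a_{vI}=t_iy_I,\\
&\sum_\theta x_{(Z,\theta)}\le1, && Ty_{(Z,\theta)}\le\mathrm{val}(Z,\theta)\,x_{(Z,\theta)} .
\end{aligned}
$$

Irrational coefficients can be rounded at the loss of a constant factor. The optimum $\mathrm{LP}$ is at most $\mathrm{OPT}^p$. Indeed, an optimal cluster with a heavy ball can be assigned to that ball. All optimal clusters with light balls in a cell $Z$ can be assigned to $(Z,\theta)$, where $\theta$ is their largest radius.

We call $Ty_I=\sum_va_{vI}$ the *mass* of $I$. The masses sum to $n$.

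*Sampling.* Order the items linearly, with the pairs before the heavy balls and by increasing $r_I$ within each kind. Sample each item independently with probability $\min\{1,Mx_I\}$. An item $I$ is *covered* if it meets a sampled item $I'\succeq I$.

For any $v\in I$, the probability that $I$ is not covered is at most $\exp(-M\sum_{I'\succeq I}a_{vI'})$. So the expected mass of the uncovered items is at most
$$\sum_v\sum_Ia_{vI}\exp\Big(-M\sum_{I'\succeq I}a_{vI'}\Big)\ \le\ n\int_0^\infty e^{-Ms}\,ds\ =\ \frac nM .$$
By Markov's inequality, with probability at least $1/3$ the uncovered mass is at most $3n/M$ and the sampled items satisfy $\sum r_I^p\le3M\cdot\mathrm{LP}$. We repeat the sampling until both conditions hold.

A cell is *absorbed* if it meets a covered heavy ball, and *free* otherwise.

*Free cells.* If a free cell $Z$ has a sampled item, let $(Z,\theta)$ be the last one in the order. We output a largest fair subset of each $\theta$-piece. No sampled heavy ball meets $Z$, so the covered items of $Z$ are exactly the pairs $(Z,\theta')$ with $\theta'\le\theta$. Their total mass is at most
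$$\sum_{\theta'\le\theta}\mathrm{val}(Z,\theta')\,x_{(Z,\theta')}\le\mathrm{val}(Z,\theta).$$
So no covered mass is lost in free cells.

*Heavy balls.* Enlarge the sampled heavy balls by the factor $\kappa$. Go through them by decreasing radius, and select a ball if its enlargement is disjoint from the enlargements selected before. Each enlargement has at least $MT$ points, so at most $n/(MT)$ balls are selected.

Consider a covered heavy ball with center $c'$ and radius $r'$. By Lemma C.1, this ball and every cell that meets it lie within distance $(\kappa+2)r'$ of $c'$. The ball meets a sampled heavy ball of radius $r\ge r'$. The enlargement of that ball meets the enlargement of a selected ball with center $c^*$ and radius $r^*\ge r$. So all these points lie within distance $(3\kappa+4)r^*$ of $c^*$.

Assign every covered heavy ball, and every item of an absorbed cell, to one selected ball for which this distance bound holds. The values $a_{vI}$ then form a fractional assignment in which selected ball $j$ receives an amount $t_iY_j$ of each color $i$, for some $Y_j\ge0$. No point of a free cell takes part in it.

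By the integrality of bipartite flows, we can give ball $j$ exactly $t_i\lfloor Y_j\rfloor$ points of color $i$, using each point at most once and only pairs with a positive fractional assignment. The resulting clusters are fair. Rounding loses fewer than $T$ points per selected ball, hence at most $n/M$ points in total.

We now have disjoint fair clusters that miss at most $4n/M\le\varepsilon n$ points. Each sampled item $I$ accounts for at most $M$ of them, each of diameter $O(M)\,r_I$. The $\ell_p$-norm of their diameters is therefore $O(M^{1+2/p})\,\mathrm{OPT}=O(\varepsilon^{-3})\,\mathrm{OPT}$.

*Reducing to $k$ clusters.* Without fairness, a cover of $P$ by at most $k$ balls whose $\ell_p$-norm of radii is within a constant factor of the best such cover can be found in polynomial time ([13], see also [6]). Its norm is $O(\mathrm{OPT})$.

Assign each of our clusters to a ball of this cover that it meets, and merge all clusters assigned to the same ball. Each merged cluster is fair. Its diameter is at most twice the radius of the ball plus twice the largest diameter among its parts. Choosing any of its points as its center gives cost $O(\varepsilon^{-3})\,\mathrm{OPT}$. ∎

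### C.3 The lower bound

**Proof of Theorem 4.1(2).** Take an instance from Section 3 with $n_0$ points and optimum $\mathrm{OPT}_0\le\Lambda$. Form $h=\lceil(2n_0)^{1/\varepsilon}\rceil$ copies of it, and set $k=n=hn_0$. Points of different copies have distance $4n^2\Lambda$. The new optimum is at most $h^{1/p}\mathrm{OPT}_0$, and $n^{1-\varepsilon}\le h/2$.

Consider a solution with $n^{1-\varepsilon}$ outliers whose cost is at most $\gamma\le n$ times this optimum. Its radii are at most $n^2\Lambda$, so every cluster lies in one copy together with its center. At least $h/2$ copies contain no outlier. The cheapest of them has cost at most $2^{1/p}\gamma\,\mathrm{OPT}_0$. This is a $2\gamma$-approximation without outliers for the original instance. Since $\log n=O(\log n_0)$, both lower bounds carry over. ∎
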